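# Low-dimensional couplings without fill-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transport maps that push a Gaussian forward exactly to a Markov random field and that factor into finitely many maps of few variables. The decomposition theorem of Spantini, Bigoni and Marzouk constructs such maps, but its bound on the dimension of the factors is never below the treewidth of the graph plus one. We show that, for smooth positive densities, the relevant parameter is the clique number. After one independent Gaussian variable is appended, the target is the exact pushforward of a Gaussian under a composition of smooth triangular maps, each acting on two variables or on the variables of a single potential. The number of maps is polynomial in the number of variables and potentials. The extra variable is unnecessary if the graph has one vertex of small degree with a smooth conditional law: on the $k\times k$ grid, the dimension of the factors drops from at least $k+1$ to $3$. We also prove that the clique number is optimal for every graph, and that Knothe–Rosenblatt rearrangements cannot in general be factored below the treewidth.

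## 1 Introduction

A transport map turns samples of a simple reference measure into samples of a target. In high dimensions, such a map is manageable only if it has some structure. This paper concerns *decomposability*: the map is a finite composition $T_1\circ\cdots\circ T_\ell$, and each factor reads and modifies only a few variables. The number of these variables is the *effective dimension* of the factor.

Spantini, Bigoni and Marzouk [1, Theorem 6.1 and Lemma 6.1] derived decomposable transports from the Markov structure of the target. Their recursion removes variables from the graph $\mathcal G$ and adds edges among those that remain. Because of this fill-in, its bound on the effective dimension is at least $\operatorname{tw}(\mathcal G)+1$, where $\operatorname{tw}$ denotes treewidth. Flows built on a junction tree [2], or on a Bayesian network [3] obtained by elimination, meet the same barrier. Bryutkin and Marzouk [4] single out fill-in as the main obstacle for lattice models, and avoid it by giving up exactness of the map. Universality theorems for coupling flows, such as [5], are also statements about approximation. In density estimation, by contrast, the rates are governed by the clique number $\omega(\mathcal G)$ [6]. For the $k\times k$ grid, the clique number is $2$ and the treewidth is $k$.

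Our main result is that the clique number also governs exact smooth transport. With one auxiliary variable, factors of effective dimension $\omega(\mathcal G)$ suffice, and smaller ones do not. No assumption is made on tails, convexity or decay of correlations. The auxiliary variable is returned Gaussian and independent of the others, so a variable of the model that has already been decoupled can play its role. To our knowledge, this is the first exact smooth factorization for general Markov networks that goes below the treewidth.

The proof borrows several classical ideas. We use Kolmogorov's superposition theorem [7, 8] and the flattening trick of Muller and Tsuboi (see [9]). The auxiliary variable parameterizes the region under the graph of the density, as in slice sampling [10]. Computing a quantity in place, using it and undoing the computation comes from reversible and register computation [11, 12]. Colored covers come from dimension theory [13]. The lower bounds adapt Hilbert's count of Taylor coefficients [14].

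Section 2 fixes notation, and Section 3 introduces the factors and recalls the known bound. Section 4 states the main results. Section 5 presents the four lemmas behind the construction, and Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Notation

**Functions and densities.** Smooth means $C^\infty$, and $\|\cdot\|$ is the supremum norm. A *density* is a smooth, strictly positive, integrable function, not necessarily normalized. The standard Gaussian density on $\mathbb R^n$ is $\gamma_n$. A *bump* is a smooth nonnegative function on $\mathbb R$ whose support is a compact interval. In bounds on numbers of maps, the constants in $O(\cdot)$ are absolute.

**Maps.** As in [1], a map has effective dimension at most $d$ if there is a set $C$ of at most $d$ indices such that the map fixes the variables outside $C$, and its components in $C$ depend only on $x_C$.

**Markov networks.** The target is a probability density
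$$\pi(x)=\prod_{C\in\mathcal C}\psi_C(x_C),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{2.1}$$
with $m=|\mathcal C|$ smooth positive potentials. It factorizes according to $\mathcal G$ if every $C\in\mathcal C$ is a clique of $\mathcal G$. Graphs are assumed to have at least one edge, and $\operatorname{Nb}(v)$ is the neighborhood of a vertex $v$.

To *eliminate* a vertex is to delete it and make its neighborhood a clique. The treewidth is the minimum, over elimination orders, of the largest neighborhood size encountered.

## 3 Elementary maps and the treewidth bound

### 3.1 Elementary maps

**Definition 3.1 (Elementary map).** Let $p\in C$. A bijection between two products of open intervals is *elementary of type $(p,C)$* if it changes only $x_p$, and the new value is a smooth function of $x_C$ with positive partial derivative in $x_p$. We say that the map *acts on* $C$. A *word* of length $\ell$ is a composition of $\ell$ elementary maps.

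An elementary map is a diffeomorphism of effective dimension at most $|C|$. It is monotone and generalized triangular in the sense of [1].

Inverses and compositions of elementary maps of one type are again of that type. So are locally finite convex combinations of such maps of Euclidean space, when the weights are smooth functions of $x_{C\setminus\{p\}}$. By reparameterizing intervals, a word from $\mathbb R^N$ to itself can be written with all intermediate domains equal to $\mathbb R^N$, without changing its length or types. Finally, the quarter turn $(a,b)\mapsto(b,-a)$ is a product of three shears. We use it to move a variable to another position.

### 3.2 The known bound

The recursion of [1] uses graphs $\mathcal G^i$ and decompositions $(\mathcal A_i,\mathcal S_i,\mathcal B_i)$, with nested sets $\mathcal A_i$. Its factors act on the sets $(\mathcal A_i\setminus\mathcal A_{i-1})\cup\mathcal S_i$ and on the complement of the last $\mathcal A_i$. The graph $\mathcal G^{i+1}$ retains all edges of $\mathcal G^i$ outside $\mathcal A_i$ and has $\mathcal S_i$ as a clique.

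If we eliminate $\mathcal A_1$, then $\mathcal A_2\setminus\mathcal A_1$, and so on, each vertex and its current neighbors therefore lie in one of these sets. The largest of them has at least $\operatorname{tw}(\mathcal G)+1$ elements.

## 4 Decomposability without fill-in

### 4.1 Existence

**Theorem 4.1 (Decomposition along potentials).** *Let $\pi$ be as in (2.1). Then the following hold.*

1. *There is a word $T=T_1\circ\cdots\circ T_\ell$ on $\mathbb R^{n+1}$, with $\ell=O((n+m)^9)$, that pushes $\gamma_{n+1}$ forward to $\pi\otimes\gamma_1$. Each $T_i$ acts on a pair of variables or on a member of $\mathcal C$.*
2. *The pairs can be required to be edges of any prescribed connected graph on the $n+1$ variables, with $\ell=O((n+m)^{10})$.*

*In particular, if $\pi$ factorizes according to $\mathcal G$, every factor has effective dimension at most $\omega(\mathcal G)$.*

A pairwise model thus needs only bivariate factors, even on the complete graph. Composing with univariate maps, we may replace the Gaussian by any product probability density.

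The next result removes the auxiliary variable. Call a vertex $v$ *regular* if the integrals of $\prod_{C\ni v}\psi_C$ over $x_v<0$ and over $x_v>0$ are finite smooth functions of $x_{\operatorname{Nb}(v)}$. This holds whenever one may differentiate under the integral sign, and it ensures that the conditional distribution function of $x_v$ is smooth.

**Corollary 4.2 (Decomposition on the original space).** *Let $n\ge3$, let $\pi$ factorize according to $\mathcal G$, and let $v$ be a regular vertex. Then the following hold.*

1. *There is a word on $\mathbb R^n$ of length $O((n+m)^9)$ that pushes $\gamma_n$ forward to $\pi$, and whose factors have effective dimension at most*
$$\max\{\omega(\mathcal G),\,|\operatorname{Nb}(v)|+1\}.$$
2. *If $\mathcal G$ is connected and $\operatorname{Nb}(v)$ is a clique, there is such a word of length $O((n+m)^{10})$ in which every factor acts on a clique of $\mathcal G$.*

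For a vertex of minimum degree, this bound never exceeds $\operatorname{tw}(\mathcal G)+1$. It is often much smaller:

| Graph | Bound from [1] | Corollary 4.2 | Theorem 4.1 |
|---|---|---|---|
| $k\times k$ grid | at least $k+1$ | $3$ | $2$ |
| Planar graph | order $\sqrt n$ or more in the worst case | at most $6$ | at most $4$ |
| Cubic expander | order $n$ | $4$ | at most $3$ |

The recursion of [1] never touches a variable again once it is decoupled. We decouple a single variable and then keep using it as working space.

### 4.2 Sharpness

**Theorem 4.3 (Lower bounds).** *Let $\mathcal G$ be a graph on $n$ vertices.*

1. *There is a $\pi$ of the form (2.1) that factorizes according to $\mathcal G$ and has the following property. For no $j\ge0$ is $\pi\otimes\gamma_j$ the pushforward of $\gamma_{n+j}$ under a finite composition of smooth diffeomorphisms of effective dimension less than $\omega(\mathcal G)$.*
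2. *If $\operatorname{tw}(\mathcal G)\ge3$, there is a pairwise $\pi$ that factorizes according to $\mathcal G$ and has the following property. For no ordering of the variables is the Knothe–Rosenblatt (KR) rearrangement from $\gamma_n$ to $\pi$ a finite composition of smooth diffeomorphisms of effective dimension less than $\operatorname{tw}(\mathcal G)$.*

With an auxiliary variable, the optimal effective dimension is therefore exactly $\omega(\mathcal G)$, for every graph. Part 2 shows that fill-in is a real obstruction for KR rearrangements, however they are factored.

## 5 Construction of the transport

The idea is to write $\pi(x)=\int_0^1J(x,s)\,ds$, where every slice $J(\cdot,s)$ is easy to transport. Transporting the slices turns $J$ into a product density. On the other hand, the map
$$(x,s)\mapsto(x,F(x,s)),\qquad F(x,s)=\frac1{\pi(x)}\int_0^sJ(x,u)\,du, \tag{5.1}$$
turns $J$ into $\pi$ times the uniform density. We must choose $J$ so that (5.1) is a word. An infinite sequence of corrections is needed. We place them on disjoint intervals of $s$, where one finite word can carry out all of them.

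### 5.1 Preliminary notions

From now on, all factors of words act on at most two variables or on a member of $\mathcal C$. There are $t=O(n^2+nm)$ such types.

A *coordinate* is a component $z$ of a word from $\mathbb R^n$ to itself. A *ridge* is a function $g(z(x))$, where $z$ is a coordinate and $g$ is smooth. A coordinate is a *pivot* of a density $D$ if it is a component of a word that pushes $D$ forward to a product of univariate densities.

Two densities $D,D'$ are *adjacent* if $D'=D\,g(z)$ for a pivot $z$ of $D$ and a smooth positive $g$. The same word shows that $z$ is a pivot of $D'$, so adjacency is symmetric.

All words used below to define coordinates and pivots have length $O(n)$. This bound is understood in the statements and is visible in each construction.

Each $\log\psi_C$ is a sum of two ridges. Indeed, choose $p\in C$ and a smooth function $u(x_C)\ge1+|\partial_p\log\psi_C|$, and let $z$ be the integral of $u$ in the $p$th variable from $0$ to $x_p$. Both $z$ and $z+\log\psi_C$ are coordinates.

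### 5.2 Infinitely many maps in one word

**Lemma 5.1 (Switching).** *Let $(I_k)$ be a locally finite family of disjoint compact intervals in $(0,1)$, and let $W_k$ be words on $\mathbb R^n$ of length at most $\ell$. There is a word of length $O(\ell t)$ on $\mathbb R^n\times(0,1)$ that preserves $s$ and equals $(W_k(x),s)$ whenever $s\in I_k$.*

A *simple fiber map* is a map $(x,s)\mapsto(x,\Theta(z(x),s))$ of $\mathbb R^n\times\mathbb R$ such that:

- $z$ is a coordinate;
- $(z,s)\mapsto(z,\Theta(z,s))$ is an elementary map of $\mathbb R^2$;
- $\Theta(z,\cdot)$ is affine near each of $\pm\infty$, locally uniformly in $z$.

Inverses of simple fiber maps are simple. Set $s_k=2^k/(1+2^k)$ for $k\in\mathbb Z$.

**Lemma 5.2 (Gluing).** *Let $F(x,\cdot)$ be a smooth family of increasing diffeomorphisms of $(0,1)$. Suppose that $F$ is affine in $s$ on a neighborhood of each $s_k$ that does not depend on $x$, and that*
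$$s_{k-1}<F(x,s_k)<s_{k+1}\qquad\text{for all }x,k. \tag{5.2}$$
*Let $F_{k,l}$ equal $F$ on $[s_k,s_l]$, continued affinely to $s\in\mathbb R$. If every $F_{k,l}$ with $0<l-k\le7$ is a product of at most $\ell$ simple fiber maps, then $(x,s)\mapsto(x,F(x,s))$ is a word of length $O(\ell nt)$.*

### 5.3 The slices

The third lemma approximates the target, with arbitrarily good control in the tails. The fourth corrects the remaining error.

**Lemma 5.3 (Approximation along a path).** *For every continuous $\varepsilon:\mathbb R^n\to(0,\infty)$ there are densities $D_0,\dots,D_M$, with $M=O(n^3)$, such that $D_0$ is a product, consecutive densities are adjacent, and $|\pi-\sum_jD_j|\le\varepsilon$ everywhere.*

**Lemma 5.4 (A series with short partial sums).** *Let $Q=4n(2n+1)$. There is a constant $c_n$ such that every continuous $f$ on $\mathbb R^n$ vanishing at infinity can be written as*
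$$f=\sum_{k\ge0}\sum_{i=1}^Qg_{k,i}(z_{k,i}),\qquad \sum_{i=1}^Q\|g_{k,i}\|\le c_n2^{-k}\|f\|,$$
*with smooth $g_{k,i}$ and pivots $z_{k,i}$ of $\gamma_n$. Moreover, every partial sum over $k<k_0$ is a sum of $2n+1$ ridges.*

The last assertion prevents the complexity of (5.1) from growing as $s\to1$. Kolmogorov's nonsmooth functions arise only in the limit $s=1$, which is outside the domain. This is why the resulting transport is smooth.

## 6 Discussion

**Scope.** The results concern exact representation. The factors depend on the whole target and can oscillate rapidly. We give no bounds on their derivatives and no efficient algorithm for finding them, and the exponents in the length bounds are not optimized.

**Regularity.** The theorem of [1] allows measurable potentials and produces measurable factors. We assume smooth potentials and produce smooth factors. The lower bounds also concern smooth factors.

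**An open question.** Without an auxiliary variable, the bounds match when some regular vertex has degree less than $\omega(\mathcal G)$. Otherwise a gap remains. For the grid, the optimal effective dimension for targets with a regular corner is $2$ or $3$, and we do not know which.

## Appendix A. Proofs of the main results

Fix a smooth $1$-periodic partition of unity $\chi_0+\chi_1=1$ on $\mathbb R$, with $\chi_i$ supported within distance $1/3$ of $\mathbb Z+i/2$. We will use the following test repeatedly.

**Lemma A.1 (Planar pivots).** *Let $(a,b)\mapsto(z,b)$ be an elementary map of $\mathbb R^2$ that pushes a density $D$ forward to $\widetilde D$. Suppose that each $\partial_z^r\widetilde D$, $r\ge0$, is dominated by an integrable function of $b$, locally uniformly in $z$. Then $z$ is a pivot of $D$.*

*Proof.* By dominated differentiation, the conditional distribution function of $b$ given $z$ is smooth. Replacing $b$ by this function is an elementary map, and it makes the density a product. ∎

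The test also applies when a word has turned a density on $\mathbb R^n$ into $D(a,b)$ times a product in the other variables.

### Proof of Lemma 5.1

Regard univariate maps as acting on pairs. Every elementary map is a product of $t$ maps, one of each type, all but one of which are the identity. It therefore suffices to produce a word of bounded length when all $W_k$ are elementary of one type $(p,C)$, with $|C|\ge2$. Write $a=x_p$, and let $b$ be another variable in $C$. We view the maps as functions of $a$ with parameters.

Put $V_k(a)=\log(e^a+e^{W_k(a)})$ and $U_k=V_kW_k^{-1}$. Both maps move every point to the right, and $W_k=U_k^{-1}V_k$. We may thus assume that $W_k(a)>a$.

Choose a smooth nondecreasing $\zeta$ that is $0$ near $-\infty$, is $1$ near $+\infty$, and has $\zeta'>0$ on $[0,1]$. With superscripts denoting iterates, set
$$A_k(a)=\sum_{j\in\mathbb Z}\left[\zeta\!\left(\frac{W_k^j(a)}{W_k(0)}\right)-\zeta\!\left(\frac{W_k^j(0)}{W_k(0)}\right)\right].$$
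Orbits tend to $\pm\infty$, locally uniformly in all variables, so the sum is locally finite. Every orbit meets $[0,W_k(0)]$, so $\partial_aA_k>0$. Telescoping gives $A_k(W_k(a))=A_k(a)+1$. Hence $A_k$ is elementary, and
$$W_k=(A_k^{-1}\tau_0A_k)(A_k^{-1}\tau_1A_k),\qquad \tau_i:a\mapsto a+\chi_i(b).$$

Fix $i$, and let $\Sigma_j=[-\frac13,\frac13]+j+\frac i2$. Choose an injection $(k,j)\mapsto\iota(k,j)\in\mathbb Z$ that is increasing in $j$. There are increasing diffeomorphisms $\theta_k$ of $\mathbb R$ that translate each $\Sigma_j$ onto $\Sigma_{\iota(k,j)}$. Convex interpolation gives two elementary maps:

- a map $\theta$, which changes $b$ as a function of $(b,s)$ and equals $\theta_k$ for $s\in I_k$;
- a map $A^*$ of type $(p,C)$ such that, for $b\in\Sigma_j$, $A^*$ at parameter $\theta_k(b)$ equals $A_k$ at parameter $b$.

The word $\mathbf A=\theta^{-1}A^*\theta$ changes only $a$. It agrees with $A_k$ when $s\in I_k$ and $\chi_i(b)\ne0$. Consequently $\mathbf A^{-1}\tau_i\mathbf A=A_k^{-1}\tau_iA_k$ for all $s\in I_k$, since both sides are the identity where $\chi_i(b)=0$. Multiplying the words for $i=0,1$ finishes the proof. ∎

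### Proof of Lemma 5.2

All maps in Steps 1 and 2 preserve $x$, which we suppress.

*Step 1: compression.* Given $a<a'$, choose an increasing diffeomorphism $c:(a,\infty)\to\mathbb R$ that is the identity on $[a',\infty)$ and equals $-\exp\exp(1/(s-a))$ near $a$. For a simple fiber map $\Theta$, extend $c^{-1}\Theta c$ by the identity on $(-\infty,a]$. We claim that the result is simple.

Only smoothness at $a$ needs checking. Suppose that $\Theta(u)=\lambda u+\mu$ near $-\infty$, where $\lambda>0$ and $\mu$ are smooth in $z$. For small $v>0$, the conjugate sends $a+v$ to $a+v'$, where
$$\frac1{v'}=\frac1v+\log\!\left(1+\frac{\log(\lambda-\mu e^{-E})}{E}\right),\qquad E=e^{1/v}.$$
The last term and all its derivatives in $(z,v)$ tend to zero as $v\downarrow0$, locally uniformly in $z$. The same is then true of $v'-v$, which proves the claim. Compression from the right is defined symmetrically. Both operations respect composition.

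*Step 2: fragmentation.* Let $c_k$ be the chart of Step 1 for $(a,a')=(s_k,s_{k+1})$. Continue $F|_{[s_k,1)}$ affinely to the left, conjugate by $c_k$, and extend by the identity. This gives a map $L_k$ of $(0,1)$. It is the identity on $(0,s_k]$, and by (5.2) it equals $F$ on $[s_{k+2},1)$. Define
$$P_k=L_kL_{k+5}^{-1}\quad(k\in10\mathbb Z),\qquad P_k=L_{k+5}^{-1}L_k\quad(k\in5+10\mathbb Z).$$
By (5.2), $P_k$ is the identity outside $[s_k,s_{k+8}]$. For $k\in10\mathbb Z$ we have $L_k=P_kL_{k+10}P_{k+5}$. Iterate this identity from $-10r$ to $10r$. On any compact interval, $L_{-10r}=F$ and $L_{10r}=\mathrm{id}$ for large $r$. Hence
$$F=\Big(\prod_{k\in10\mathbb Z}P_k\Big)\Big(\prod_{k\in5+10\mathbb Z}P_k\Big). \tag{A.1}$$

In the definition of $P_k$, replace $L_k$ and $L_{k+5}$ by the compressions of $F_{k,k+7}$ and $F_{k+5,k+7}$ through $c_k$ and $c_{k+5}$. The new maps agree with the old ones up to $s_{k+7}$, and with each other from there on. The quotient is therefore still $P_k$, extended to $\mathbb R$ by the identity. Thus $P_k$ is a product of $2\ell$ simple fiber maps, each equal to the identity on $(-\infty,s_k]$.

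Now compress from the right, through a chart $(-\infty,s_{k+9})\to\mathbb R$ that is the identity up to $s_{k+8}$. This leaves $P_k$ unchanged, and each of its factors becomes the identity outside $I_k=[s_k,s_{k+9}]$.

*Step 3: assembly.* Within either product in (A.1), the intervals $I_k$ are disjoint. Fix one of the $2\ell$ positions, and let $\Theta_k(z_k(x),s)$ be the factor of $P_k$ in that position. Lemma 5.1 gives a word $\mathbf Z$ of length $O(nt)$ that preserves $s$ and has first component $z_k(x)$ for $s\in I_k$.

Let $\boldsymbol\Theta$ be the bivariate elementary map that replaces $s$ by $\Theta_k(x_1,s)$ on $I_k$ and fixes $s$ elsewhere. It preserves each $I_k$. Therefore $\mathbf Z^{-1}\boldsymbol\Theta\mathbf Z$ performs the factor in that position for all $k$ at once. Multiplying $4\ell$ such words gives (A.1). ∎

### Proof of Lemma 5.3

We may assume that $\varepsilon\le\pi$. Call a function *small* if its absolute value is at most $\varepsilon$ times a constant depending only on $n$. It suffices to make the error small. Small continuous functions are integrable.

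*Step 1: separated families.* Consider products of bumps $\beta=b_1(x_1)\cdots b_r(x_r)$. A family of such products is *separated* if, at the first index where two members have different factors, those factors have disjoint supports.

We claim that $\mathbb R^r$ has a locally finite partition of unity, by products with supports of side at most $1$, that consists of $r+1$ separated families. For $r=0$, take the empty product. Suppose that $\mathcal F_0,\dots,\mathcal F_{r-1}$ work on $\mathbb R^{r-1}$. For each $j$, choose a partition of unity on $\mathbb R$ by alternating narrow bumps $u_{j,i}$ and wide bumps $v_{j,i}$, $i\in\mathbb Z$. Take $u_{j,i}=1$ near $i+j/r$, with all the narrow supports disjoint. Adding a new first variable, the $r$ families
$$\{v_{j,i}\otimes\beta:i\in\mathbb Z,\ \beta\in\mathcal F_j\},\qquad 0\le j<r,$$
and the single family $\{u_{j,i}\otimes\beta:i\in\mathbb Z,\ 0\le j<r,\ \beta\in\mathcal F_j\}$ prove the claim.

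Write $\pi=\pi_1+\dots+\pi_n$, where $\pi_i\ge0$ is continuous and supported in $\{|x|_\infty\le|x_i|+1\}$. The support of $\pi_1$ meets every slab $|x_1|\le R$ in a compact set. Take a locally finite partition of unity by bumps in $x_1$, in which only consecutive supports meet. Multiply each bump by a rescaled copy of the above partition of $\mathbb R^{n-1}$, with a scale depending on that bump.

Give each product the value of $\pi_1$ at the center of its support as a coefficient, and discard the products with coefficient zero. If the scales are fine enough, uniform continuity on slabs shows that the resulting sum is within $\varepsilon$ of $\pi_1$. Split the sum by the parity of the first bump and by family. Treat the other $\pi_i$ in the same way, with $x_i$ as the first variable.

Up to a small error, $\pi$ is now a sum of $2n^2$ functions
$$H=\sum_{\beta\in\mathcal F}c_\beta\,\beta,\qquad c_\beta>0.$$
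In each of them, after relabeling variables, $\mathcal F$ is separated, its first factors have locally finite supports, and each first factor occurs in finitely many members.

*Step 2: chain form.* Fix $H$. A *node* of length $p$ is a prefix $(b_1,\dots,b_p)$ of a member of $\mathcal F$. Each node has finitely many children, whose last factors have disjoint supports.

Set $y_1=x_1$, and let $Y_u=\operatorname{supp}b_1$ for $u=(b_1)$. For $p\ge2$, choose a shift $d_u$ for every node $u$ of length $p-1$, so that the intervals
$$Y_{(u,b_p)}=\operatorname{supp}b_p+d_u$$
are pairwise disjoint, locally finite in $\mathbb R$, and contained in $(0,\infty)$. Set $y_p=x_p+l_p(y_{p-1})$, where $l_p$ is smooth and equals $d_u$ on $Y_u$. The map $x\mapsto y$ is a volume-preserving word.

For nodes $u$ of a given length at least $2$, choose bumps $\xi_u$ equal to $1$ on $Y_u$, with disjoint and locally finite supports. For $u=(b_1)$ put $\xi_u=b_1$. Define
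$$K_p(y_{p-1},y_p)=\sum_{(u,b_p)}\xi_u(y_{p-1})\,b_p(y_p-d_u),\qquad 2\le p\le n,$$
where the sum runs over nodes of length $p$ and, for $p=n$, includes the coefficients $c_\beta$. If all factors of a node $u$ of length $p-1$ are nonzero at $x$, then $y_{p-1}\in Y_u$ and $y_p-d_u=x_p$. Induction on $p$ gives
$$H=\prod_{p=2}^nK_p(y_{p-1},y_p).$$
Each $K_p$ is *properly supported*: on its support, a bound on either argument implies a bound on the other.

*Step 3: positivity.* Let $\varrho:\mathbb R\to(0,1]$ be a density with all derivatives bounded. Weighted sums of translates of one bump show that $\varrho$ can be chosen below any function that has a positive lower bound on each compact set. Put $R_q=\varrho(y_{q-1})\varrho(y_q)$ and
$$B_p=\prod_{q=2}^p(K_q+R_q)\prod_{q=p+1}^nR_q,\qquad1\le p\le n.$$

Expand these products, and consider a monomial that contains some $R_q$. Let $I$ index the variables occurring in its $R$ factors, and let $K$ be the product of its other factors. Every other variable is linked to $I$ through properly supported factors. Hence
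$$X_r=\operatorname{supp}K\cap\{\textstyle\max_{i\in I}|y_i|\le r\}$$
is compact. The monomial is at most $\varepsilon$ if $\varrho(\pm r)\le\inf_{X_r}\varepsilon/(1+K)$ for all $r\ge0$.

We can therefore choose $\varrho$ so that $B_1,\dots,B_{n-1}$ and $B_n-H$ are small. By the same argument, we can make
$$A_p=\varrho(y_1)\cdots\varrho(y_p)\,\varrho(x_{p+1})\cdots\varrho(x_n)$$
small for every $p$. One $\varrho$ serves for all the functions $H$. Let $D_0=A_1=\prod_i\varrho(x_i)$.

*Step 4: from $D_0$ to $B_1$.* We have $A_{p-1}\varrho(y_p)=A_p\varrho(x_p)$. By Lemma A.1, $y_p$ is a pivot of $A_{p-1}$, and $x_p$ is a pivot of $A_p$. Indeed, the relevant planar densities are $\varrho(z\mp l_p(b))\varrho(b)$, whose $z$-derivatives are bounded by multiples of $\varrho(b)$. Thus $A_{p-1}$ and $A_p$ have a common small neighbor. Multiplying $A_n$ successively by $\varrho(y_2),\dots,\varrho(y_{n-1})$ then leads to $B_1$ through small adjacent densities.

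*Step 5: from $B_{p-1}$ to $B_p$.* Let $\mu_1=1$ and
$$\mu_q(y_q)=\int\mu_{q-1}(y_{q-1})(K_q+R_q)\,dy_{q-1}.$$
We have $\int\mu_{q-1}\varrho<\infty$, because $B_{q-1}$ is integrable. Since $K_q$ is properly supported, induction shows that these integrals, and the corresponding indefinite integrals, are smooth.

We may thus replace $y_1,\dots,y_{p-2}$, in this order, by their conditional distribution functions given the next variable. This word turns $B_{p-1}$ into a product. It turns $B_p$ into the same product times $e^{h(a,b)}$, where
$$a=y_p,\qquad b=y_{p-1},\qquad h=\log(1+K_p/R_p).$$

The function $h$ is properly supported and vanishes for $a\le0$. Choose an increasing diffeomorphism $\Lambda:\mathbb R\to(0,\infty)$ with $\Lambda'(a)>\sup_b|\partial_ah(a,b)|$. Then
$$z=\Lambda^{-1}\big(\Lambda(a)-h(a,b)\big)$$
defines an elementary map, and
$$B_{p-1}\,e^{-\Lambda(z)}=B_p\,e^{-\Lambda(a)}. \tag{A.2}$$

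For $z$ in a compact set and $|b|$ large, we have $h=0$ and $z=a$. In that region both planar densities coincide with the original product density, so the domination required by Lemma A.1 holds. Thus $z$ is a pivot of $B_{p-1}$, and $a$ is a pivot of $B_p$. The density (A.2) is adjacent to both, and it is small because it is at most $B_{p-1}$.

For each $H$ we now have a path of length $O(n)$ from $D_0$ to $B_n$, all of whose other members are small. Traverse these $2n^2$ paths in turn, out and back. Each endpoint $B_n$ occurs once, so the sum of the resulting sequence differs from $\pi$ by a small function. ∎

### Proof of Lemma 5.4

*Step 1: sums as pivots.* Let $X$ be standard Gaussian. Let $\mathcal P$ be the set of increasing diffeomorphisms $\phi$ from $\mathbb R$ onto a bounded open interval for which the density of $\phi(X)$, extended by zero, is smooth on $\mathbb R$.

Every bounded continuous nondecreasing $\phi$ is a uniform limit of members of $\mathcal P$. To see this, add to $\phi(X)$ an independent variable whose smooth density is positive exactly on $(-\eta,\eta)$. The increasing rearrangement of $X$ onto the sum belongs to $\mathcal P$. Comparing quantiles shows that it is within $\eta$ of $\phi$.

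Let $\phi_1,\phi_2\in\mathcal P$, and let $\mu_i$ be the density of $\phi_i(X)$. Two elementary maps take $(x_1,x_2)$ to $(u,v)$, where $x_1=u-v$ and $x_2=u+v$. Replace $u$ by
$$z=\phi_1(u-v)+\phi_2(u+v).$$
This map is elementary, since $\partial_uz>0$ and the range does not depend on $v$. Next replace $v$ by
$$\frac1{(\mu_1*\mu_2)(z)}\int_{-\infty}^{\phi_2(x_2)}\mu_1(z-w)\mu_2(w)\,dw.$$
This conditional distribution function is smooth. Along a level curve of $z$ we have $dx_2/dv>0$, so the function has positive derivative in $v$ and range $(0,1)$. The two new variables are independent. Making them Gaussian gives a word of bounded length that preserves $\gamma_2$, and whose first component $a$ satisfies $\phi_1(x_1)+\phi_2(x_2)=\phi(a)$ for some $\phi\in\mathcal P$.

By induction, for every nonempty index set $I$ and all $\phi_i\in\mathcal P$,
$$\sum_{i\in I}\phi_i(x_i)=\phi(a),\qquad\phi\in\mathcal P. \tag{A.3}$$
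Here $a$ is a component of a word of length $O(n)$ that preserves $\gamma_n$ and fixes the variables outside $I$.

*Step 2: bivariate functions as ridges.* Let $h(a,b)$ be smooth, with $|h|\le\delta$. Suppose that each $a$-derivative of $h$ is bounded uniformly in $b$, locally in $a$. We show that $h$ is a sum of four functions of pivots of $\gamma_2$, each of norm $O(\delta)$.

Choose an increasing diffeomorphism $\Lambda$ of $\mathbb R$ with $\Lambda'(a)\ge\sup_b|\partial_ah|/\delta$. Fix $0<\kappa\le1/15$ with $\kappa\|\chi_i'\|\le1/4$, and put
$$z_i=\Lambda(a)+\kappa\,\chi_i(\Lambda(a))\,h(a,b)/\delta,\qquad i=0,1.$$
Then $|z_i-\Lambda(a)|\le\kappa$ and $\partial_az_i\ge\Lambda'/2$. The inverse $a(z_i,b)$ and all its $z_i$-derivatives are therefore bounded uniformly in $b$, locally in $z_i$. By Lemma A.1, $z_i$ is a pivot of $\gamma_2$. So is $\Lambda(a)$.

Let $\sigma_i$ be a fixed smooth $1$-periodic function with derivative $1$ within distance $2/5$ of $\mathbb Z+i/2$. Then
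$$h=\frac\delta\kappa\sum_{i=0}^1\big[\sigma_i(z_i)-\sigma_i(\Lambda(a))\big],$$
as required.

*Step 3: the series.* Kolmogorov's theorem [7; 8, Chapter 11] provides continuous increasing functions $\phi_{q,p}$ on $[0,1]$ such that every continuous function on $[0,1]^n$ has the form
$$\sum_{q=0}^{2n}\Phi_q\Big(\sum_{p=1}^n\phi_{q,p}(x_p)\Big)$$
with continuous $\Phi_q$. We identify $[0,1]$ with $[-\infty,\infty]$ and apply the theorem to $f$, which we may assume is nonzero. By the open mapping theorem, we can take $\|\Phi_q\|\le c_n'\|f\|$. Extend each $\Phi_q$ to a compactly supported continuous function on $\mathbb R$, with the same bound.

For $k\ge1$, choose smooth $\Phi_q^k$ and $\phi_{q,p}^k\in\mathcal P$ that converge uniformly to $\Phi_q$ and $\phi_{q,p}$. Since $\Phi_q$ is uniformly continuous, the convergence can be made so fast that
$$\Big\|\Phi_q^{k_0}\Big(\sum_p\phi_{q,p}^{k_p}\Big)-\Phi_q\Big(\sum_p\phi_{q,p}\Big)\Big\|\le2^{-k}\|f\|\quad\text{whenever }k_0,\dots,k_n\ge k\ge1.$$
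Put $\Phi_q^0=0$, $\phi_{q,p}^0=\phi_{q,p}^1$, and $G_k=\sum_q\Phi_q^k(\sum_p\phi_{q,p}^k)$. Then $G_0=0$ and $G_k\to f$ uniformly. By (A.3), each $G_k$ is a sum of $2n+1$ ridges.

Pass from $G_k$ to $G_{k+1}$ by updating one inner function at a time. Update each outer function together with its first inner function. This produces $n(2n+1)$ differences, each of norm at most $c_n''2^{-k}\|f\|$. Apply (A.3) to the inner functions that do not change. Each difference then has the form
$$\Phi\big(\phi(a)+\phi^+(b)\big)-\widetilde\Phi\big(\phi(a)+\phi^-(b)\big),$$
where $a$ and $b=x_p$ are components of one word preserving $\gamma_n$. All the functions are smooth and $\phi^\pm$ are bounded, so Step 2 applies. It expresses $G_{k+1}-G_k$ through $Q$ ridges with the required properties. ∎

### Proof of Theorem 4.1

*Step 1: approximation and correction.* Apply Lemma 5.3, and set $\bar D=\sum_jD_j$ and $f=\pi/\bar D-1$. Choose $\varepsilon$ so that $f$ vanishes at infinity and
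$$\|f\|\le\min\{1/10,\ 1/(60Qc_n)\}.$$

Each $D_j$ has a pivot, so a word $S_j$ of length $O(n)$ pushes it forward to a multiple of $\gamma_n$. The function $f\circ S_j^{-1}$ vanishes at infinity. Applying Lemma 5.4 to it and composing with $S_j$ gives
$$f=\sum_{k\ge0}\sum_{i=1}^Qg_{j,k,i}(z_{j,k,i}),$$
where the $z_{j,k,i}$ are pivots of $D_j$. Set $g_{j,k,i}=0$ for $k<0$. Let $G_{j,k}$ be the partial sum over indices less than $k$. It is a sum of $2n+1$ ridges.

The numbers $w_k=s_{k+1}-s_k$ satisfy $w_k\ge2^{-k}/6$ for $k\ge0$. Hence, for all $j$ and $k$,
$$\sum_i\|g_{j,k,i}\|\le \frac{w_k}{10Q}. \tag{A.4}$$

*Step 2: the density $J$.* Form a rooted tree from the path $0,1,\dots,M$, with root $0$, by attaching $Q$ leaves to each vertex. A depth-first tour starts and ends at the root and has $N=O(n^5)$ steps. Let $n_j\le2Q+2$ be the total number of visits to $j$ and its leaves, not counting the final return.

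For $k\in\mathbb Z$, label the vertex $j$ and its $i$th leaf by
$$\frac N{n_j}D_j\qquad\text{and}\qquad\frac N{n_j}D_j\Big(1+\frac{n_j}{w_k}\,g_{j,k,i}(z_{j,k,i})\Big).$$
By (A.4), these labels are densities. Labels joined by an edge are adjacent. Let $E_0,\dots,E_N=E_0$ be the labels along the tour. The root label $E_0$ does not depend on $k$.

Fix a smooth nondecreasing $\lambda:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and has integral $1/2$. Divide $[s_k,s_{k+1}]$ into $N$ equal steps. On the $r$th step, parameterized affinely by $u\in[0,1]$, set
$$J(\cdot,s)=(1-\lambda(u))E_{r-1}+\lambda(u)E_r.$$
Then $J$ is smooth and positive on $\mathbb R^n\times(0,1)$, and
$$\int_{s_k}^{s_{k+1}}J\,ds=\frac{w_k}N\sum_{r=0}^{N-1}E_r=\sum_jD_j\,(w_k+G_{j,k+1}-G_{j,k}).$$
Summing over $k$ gives $\int_0^1J\,ds=\bar D(1+f)=\pi$. The function $F$ in (5.1) satisfies
$$F(x,s_k)=\sum_j\frac{D_j(x)}{\pi(x)}\big(s_k+G_{j,k}(x)\big). \tag{A.5}$$
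Thus (5.1) is a smooth diffeomorphism. It pushes $J$ forward to $\pi$ times the uniform density on $(0,1)$.

*Step 3: a word turns $J$ into a product.* Consider an edge $e$ in the $k$th copy of the tree, with parent label $D$ and child label $D\,g(z)$. Let $W_e$ be a word with first component $z$ that pushes $D$ forward to a product with first factor $\mu$.

Define $\lambda_e(s)$ to be the weight of the child in $J(\cdot,s)$ while the tour crosses $e$, to be $1$ while the tour is below $e$, and to be $0$ otherwise. This is a smooth function whose support is a compact interval $I_e$.

Let $R_{e,s}$ be the increasing rearrangement, in the first variable, from $(1-\lambda_e+\lambda_eg)\mu$ to $\mu$, both normalized. It is smooth in $(z,s)$, and it is the identity for $s\notin I_e$. The map $W_e^{-1}R_{e,s}W_e$ pushes $D\,(1-\lambda_e+\lambda_eg(z))$ forward to a multiple of $D$.

For edges at a fixed depth $h$, over all $k$, the intervals $I_e$ are disjoint and locally finite. The maps $R_{e,s}$ therefore combine into one bivariate elementary map $\mathbf R_h$. By Lemma 5.1, the maps $W_e$ combine into a word $\mathbf W_h$. Put $V_h=\mathbf W_h^{-1}\mathbf R_h\mathbf W_h$.

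For each $s$, the word $V=V_1\circ\cdots\circ V_{M+1}$ carries the slice $J(\cdot,s)$ up the tree, one edge at a time, to a multiple of $D_0$. It preserves $s$, so it pushes $J$ forward to a product density. Its length is $O(Mnt)$.

*Step 4: the map (5.1) is a word.* We check the hypotheses of Lemma 5.2. Since $J$ is constant in $s$ near the endpoints of all steps, $F$ is affine there.

For $k\le0$, equation (A.5) gives $F(x,s_k)=s_k/(1+f(x))$. For $k\ge0$, (A.4) gives $|f-G_{j,k}|\le(1-s_k)/10$, and hence
$$\frac9{11}\le\frac{1-F(x,s_k)}{1-s_k}\le\frac{11}9.$$
We also have $s_{k+1}/s_k\ge4/3$ for $k\le0$, and $(1-s_{k-1})/(1-s_k)\ge4/3$ for $k\ge0$. These estimates prove (5.2).

For a step $[b,c]$, let $\Theta$ be the identity for $s\le b$, and set
$$\Theta(x,s)=b+\int_b^s\frac{J(x,\min\{u,c\})}{J(x,b)}\,du\qquad(s\ge b).$$
By adjacency, the integrand depends on $x$ through a single coordinate. So $\Theta$ is a simple fiber map.

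Let $\Theta_1,\dots,\Theta_r$ correspond to the successive steps of $[s_k,s_l]$. Composing on the right with the map for $[b,c]$ changes nothing to the left of $b$, and it replaces the affine continuation of $F$ at $b$ by $F$ on $[b,c]$ and its affine continuation at $c$. By induction,
$$F_{k,l}=\alpha_k\circ\Theta_1\circ\cdots\circ\Theta_r,\qquad \alpha_k(x,s)=F(x,s_k)+\frac{E_0(x)}{\pi(x)}(s-s_k).$$
For $l-k\le7$ we have $r\le7N$.

It remains to factor $\alpha_k$. By adjacency along the path and the observation at the end of Section 5.1, $\log(D_j/\pi)$ is a sum of $O(n^3+m)$ ridges. Translation of $s$ by a ridge is a simple fiber map, and so is multiplication of $s$ by the exponential of a ridge.

To add the $j$th term of (A.5) to $s$, divide $s$ by $D_j/\pi$, translate by $s_k+G_{j,k}$, and multiply by $D_j/\pi$. Hence $\alpha_k$ is a product of $O(n^3(n^3+m))$ simple fiber maps, uniformly in $k$. Lemma 5.2 now shows that (5.1) is a word of length
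$$O\big(n^3(n^3+m)\,nt\big)=O((n+m)^9).$$

*Step 5: conclusion.* Use univariate maps to push $\gamma_{n+1}$ forward to the product density of Step 3. Apply $V^{-1}$, then (5.1), and finally the Gaussian quantile function in $s$. This proves Part 1.

For Part 2, consider a factor acting on a pair. Quarter turns along a path of the prescribed graph move one of its variables next to the other. Apply the factor there and undo the turns. This multiplies the length by $O(n)$. ∎

### Proof of Corollary 4.2

Let $Z(x_{\operatorname{Nb}(v)})=\int\prod_{C\ni v}\psi_C\,dx_v$. Replace $x_v$ by the Gaussian quantile of its conditional distribution function. By regularity, this is an elementary map acting on $\{v\}\cup\operatorname{Nb}(v)$. It pushes $\pi$ forward to
$$\gamma_1(x_v)\;Z(x_{\operatorname{Nb}(v)})\prod_{C\not\ni v}\psi_C(x_C).$$
Apply Theorem 4.1 to the other $n-1$ variables, with $x_v$ as the auxiliary variable. This proves Part 1. For Part 2, take $\mathcal G$ as the prescribed connected graph, and note that $\{v\}\cup\operatorname{Nb}(v)$ is a clique. ∎

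### Proof of Theorem 4.3

The *$r$-jet* of a function is the list of its derivatives of order at most $r$ at the origin. In this proof, constants may depend on everything except $r$.

Consider a fixed finite composition of smooth maps of effective dimension at most $d$, where $d\ge1$. By the chain rule, its $(r+1)$-jet lies in a field generated over $\mathbb Q$ by $O(r^d)$ real numbers, namely derivatives of the factors at the intermediate points. Inverting a diffeomorphism preserves its effective dimension.

*Part 1.* Let $C$ be a clique of size $\omega=\omega(\mathcal G)$. By Borel's lemma, there is a smooth positive $\psi(x_C)$, constant outside a compact set, whose derivatives at the origin are algebraically independent over $\mathbb Q$. Let $\pi\propto\gamma_n\psi$.

Suppose that a composition $T$ with factors of effective dimension at most $d$ pushes $\gamma_{n+j}$ forward to $\pi\otimes\gamma_j$. Let $U$ be $T^{-1}$ followed by the Gaussian distribution function in each variable. Then $\pi\otimes\gamma_j=\pm\det\nabla U$. The $r$-jet of $\psi$ therefore lies in a field of transcendence degree $O(r^d)$. It has $\binom{r+\omega}{\omega}$ algebraically independent entries, so $d\ge\omega$.

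*Part 2.* Let $\mathcal X$ be the Fréchet space of families $(\psi_e)$, indexed by the edges of $\mathcal G$, of smooth functions on $\mathbb R^2$ that are bounded together with each derivative. For a connected vertex set $K$ with nonempty outer boundary $\partial K$, define
$$Z_K(x_{\partial K})=\int\gamma_{|K|}(x_K)\prod_{e\cap K\ne\emptyset}\psi_e\,dx_K.$$
The $r$-jet of $Z_K$ is a continuous polynomial function on $\mathcal X$. We claim that it takes every possible value.

Every jet is that of a finite sum $\sum_j\prod_{v\in\partial K}f_{j,v}(x_v)$ with smooth compactly supported factors. Choose bumps $u_j$ with disjoint supports, and put $\psi_e=\sum_ju_j\otimes u_j$ on the edges inside $K$. For each $v\in\partial K$, put $\psi_e=\sum_ju_j\otimes f_{j,v}$ on one edge from $K$ to $v$. Put $\psi_e=1$ on all other edges. Since $K$ is connected,
$$Z_K=\sum_jc_j\prod_{v\in\partial K}f_{j,v},$$
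with constants $c_j>0$ that do not depend on the $f_{j,v}$. Absorbing these constants proves the claim.

A nonzero rational polynomial in the entries of the jet is thus a nonzero continuous polynomial on $\mathcal X$. Its zero set is closed and nowhere dense. By Baire's theorem, the open set where all $\inf\psi_e>0$ contains a family such that, for each $K$, the derivatives of $Z_K$ at the origin are algebraically independent. Let $\pi\propto\gamma_n\prod_e\psi_e$ for this family.

Fix any ordering, and eliminate the vertices in the order $n,n-1,\dots,1$. When $k$ is eliminated, its neighborhood is $\partial K$, where $K$ is the component of $k$ in the subgraph on $\{k,\dots,n\}$. Choose $k$ with $|\partial K|\ge\operatorname{tw}(\mathcal G)$.

Let $U$ be the inverse KR rearrangement, followed by the Gaussian distribution function in each variable. Then $\partial_iU^i$ is the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$. Given $x_1,\dots,x_{k-1}$, the variables in $K$ are independent of the remaining ones. Therefore
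$$\prod_{i\in K}\partial_iU^i=\frac{\gamma_{|K|}(x_K)\prod_{e\cap K\ne\emptyset}\psi_e}{Z_K(x_{\partial K})}.$$

If the rearrangement has factors of effective dimension at most $d$, this identity places the $r$-jet of $Z_K$ in a field of transcendence degree $O(r^d+r^2)$. That jet has $\binom{r+|\partial K|}{r}$ algebraically independent entries, and $|\partial K|\ge3$. Hence $d\ge|\partial K|\ge\operatorname{tw}(\mathcal G)$. ∎
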